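# Sharp Failure Probability of Two-Timescale Actor-Critic for Solving Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time analyses of single-sample actor-critic (AC) on the linear quadratic regulator (LQR) assume that every policy produced by the algorithm is stabilizing. We show that this assumption fails with positive probability on every instance with a nonzero input matrix. We then determine how often the algorithm fails. For actor step size $\alpha$, critic step size $\beta$ and projection radius $\bar\omega\le\infty$, the probability of leaving a given sublevel set of the cost is

$$\exp\Big(-\Theta\Big(\frac{\log(\beta/\alpha)}{\sqrt\beta}+\frac{\sqrt\beta}{\alpha\bar\omega}\Big)\Big).$$

We also prove matching upper and lower bounds on the probability that the last iterate is not $\epsilon$-optimal. The results hold under stationary sampling and along a single trajectory. With two timescales and projection, failure probability $p$ is reached after $\mathcal O(\epsilon^{-1}\log(1/\epsilon)\log(1/p))$ samples. If either feature is removed, a term $\epsilon^{-1/2}\log^2(1/p)$ becomes necessary. To our knowledge, this is the first two-sided characterization of the reliability of an AC method.

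## 1 Introduction

An actor-critic method (Konda and Tsitsiklis 1999) improves a policy using a value estimate that is itself still being learned. On an unbounded state space this is risky. One unusual sample can corrupt the critic, and a corrupted critic can lead the actor to a policy that destabilizes the system.

LQR is the basic model in which this risk can be studied. Chen et al. (2023) analyzed the classic algorithm, which uses one sample per iteration, a projected temporal difference (TD) critic and a slower natural gradient actor. They obtained an $\mathcal O(\epsilon^{-2.5})$ sample complexity, assuming that all iterates are bounded and uniformly stabilizing. They noted that this condition is hard to guarantee. Under the same condition, Chen, Duan, and Zhao (2024) obtained $\mathcal O(\epsilon^{-2})$ with proportional step sizes.

The assumption removes the risk from the analysis. It also hides the purpose of the algorithm's design. In these bounds timescale separation only slows convergence, and the projection serves only to keep terms bounded. We therefore ask: *how likely is single-sample AC to fail, and which parts of the algorithm control that probability?*

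| Reference | Structure | Stability | Sample complexity |
|---|---|---|---|
| Chen et al. (2023) | Single-sample, two-timescale | Assumed | $\mathcal O(\epsilon^{-2.5})$, in expectation |
| Chen, Duan, and Zhao (2024) | Single-sample, single-timescale | Assumed | $\mathcal O(\epsilon^{-2})$, in expectation |
| Ju, Kotsalis, and Lan (2022) | Double-loop | Proved | $\mathcal O(\epsilon^{-1}\log^7\frac1{\epsilon p})$ |
| Li and Xie (2026) | Policy gradient from rollouts | Proved | $\tilde{\mathcal O}(\epsilon^{-1}\operatorname{polylog}\frac1p)$ |
| This paper | Single-sample; single-timescale or unprojected | Proved | $\Theta\big((\epsilon^{-1}\log\frac1p+\epsilon^{-1/2}\log^2\frac1p)\log\frac1\epsilon\big)$ |
| This paper | Single-sample; two-timescale and projected | Proved | $\Theta(\epsilon^{-1}\log\frac1p\log\frac1\epsilon)$ |

Table 1: Model-free methods for LQR, with failure probability $p$. The last two rows refer to the parameter range of Corollary 5.

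### 1.1 Main Contribution

- **The stability assumption cannot hold almost surely.** If $B\ne0$ and the actor step sizes have infinite sum, the algorithm produces a non-stabilizing gain with positive probability (Proposition 2).

- **We find the failure probability up to constant factors in the exponent.** This covers departure from a sublevel set (Theorem 3) and the error of the last iterate (Theorem 4). The bounds match simultaneously in both step sizes, the projection radius and the accuracy. No condition is imposed on the iterates.

- **Timescale separation and projection improve reliability only when used together** (Corollary 5). At fixed accuracy, the sample complexity grows as $\log(1/p)$ with both and as $\log^2(1/p)$ otherwise. The better order is attained by the ratio $\beta/\alpha\asymp\log(1/p)$.

### 1.2 Related Work

**RL algorithms for LQR.** Fazel et al. (2018) proved gradient domination, and Yang et al. (2019) analyzed double-loop AC. Stability of the iterates is also assumed by Zeng, Doan, and Romberg (2024) and Zhou and Lu (2023). Ju, Kotsalis, and Lan (2022) questioned this assumption and avoided it by evaluating each policy accurately. Li and Xie (2026) avoided it for a policy gradient method without a critic. A recent preprint (arXiv:2612.43293) proves stability of a single-loop iteration based on Bellman updates. These works give convergence guarantees. Our subject is the actual size of the failure probability.

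**Tails of stochastic approximation.** Dalal et al. (2018) and Borkar and Pattathil (2018) give concentration upper bounds for two-timescale recursions. Multiplicative noise is known to create heavy tails (Kesten 1973; Gürbüzbalaban, Şimşekli, and Zhu 2021; Durmus et al. 2021; Chen, Maguluri, and Zubeldia 2025), and this effect is behind our logarithmic term. Wang, Oh, and Rhee (2022) showed that truncation forces heavy-tailed gradient descent to make several large jumps in order to escape. Our projection term follows the same principle. Averaging over blocks and two-point changes of measure are standard tools. Our use of gradient moments to control Gaussian polynomials follows Pisier (1986) and Adamczak and Wolff (2015).

**Notation.** We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{L^q}$ for moment norms. Positive constants $c,C$ may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

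## 2 Preliminaries

The state $x\in\mathbb R^d$ and action $u\in\mathbb R^k$ produce the next state
$$x'=Ax+Bu+\xi,\qquad \xi\sim\mathcal N(0,D_0).$$
With $z=(x,u)$, the cost is $z^\top\Sigma z$, where $\Sigma=\operatorname{diag}(Q,R)$. Throughout, $Q,R,D_0\succ0$ and $B\ne0$.

A policy is $u=-Kx+\sigma\zeta$ with $\zeta\sim\mathcal N(0,I)$ and $\sigma>0$. Let $\mathbb K$ be the open set of gains for which $A_K=A-BK$ has spectral radius below one. For $K\in\mathbb K$, define
$$D_K=D_0+\sigma^2BB^\top+A_KD_KA_K^\top,\qquad P_K=Q+K^\top RK+A_K^\top P_KA_K,$$
$$\Omega_K=\Sigma+[A\ B]^\top P_K[A\ B],\qquad E_K=\Omega_K^{22}K-\Omega_K^{21}.$$
The stationary state distribution is $\mathcal N(0,D_K)$. Let $J(K)$ be the average cost, with $J=\infty$ outside $\mathbb K$. Let $K^*$ be its minimizer, and put
$$g(K)=\sqrt{J(K)-J(K^*)}.$$

**Lemma 1** (Fazel et al. 2018; Yang et al. 2019; Chen et al. 2023). *The maps $J,D_K,P_K$ are smooth on $\mathbb K$, and the sublevel sets of $J$ are compact. We have $\nabla J(K)=2E_KD_K$. The Q-function of $K$ equals $z^\top\Omega_Kz$ up to an additive constant. On each compact subset of $\mathbb K$,*
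$$g(K)\asymp\|E_K\|\asymp\|K-K^*\|.$$

## 3 Single-sample Natural Actor-Critic

We study the algorithm of Chen et al. (2023), writing the critic as a symmetric matrix $\Omega$. Let $\Pi_{\bar\omega}$ be the projection onto the Frobenius ball of radius $\bar\omega$, and $\Pi_U$ the projection onto $[-U,U]$. The choice $\bar\omega=\infty$ gives the unprojected critic.

**Algorithm 1.** Given $K_0\in\mathbb K$, $\Omega_0$, $\eta_0$ and $x_0$, repeat for $t=0,1,\dots$:

1. Under *stationary sampling*, draw $x_t\sim\mathcal N(0,D_{K_t})$. Under *trajectory sampling*, take $x_t=x'_{t-1}$ for $t\ge1$.
2. Apply $u_t=-K_tx_t+\sigma\zeta_t$. Observe the cost $c_t$ and the next state $x_t'$. Draw $u'_t=-K_tx'_t+\sigma\zeta'_t$.
3. With $z_t=(x_t,u_t)$ and $z'_t=(x'_t,u'_t)$, update
$$\begin{aligned}
\delta_t&=c_t-\eta_t+z_t'^\top\Omega_tz'_t-z_t^\top\Omega_tz_t,\\
\eta_{t+1}&=\Pi_U\big(\eta_t+\beta(c_t-\eta_t)\big),\\
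\Omega_{t+1}&=\Pi_{\bar\omega}\big(\Omega_t+\beta\delta_tz_tz_t^\top\big),\\
K_{t+1}&=K_t-\alpha\big(\Omega_{t+1}^{22}K_t-\Omega_{t+1}^{21}\big).
\end{aligned}$$

If a gain outside $\mathbb K$ appears, the run stops and keeps that gain. Chen et al. use stationary sampling. Trajectory sampling needs no resets. All results below hold for both.

## 4 Main Theory

We first examine the stability assumption (Assumption 5 of Chen et al. 2023).

**Proposition 2.** *Run Algorithm 1 with any radius $\bar\omega\in(0,\infty]$ and any positive, possibly time-varying, step sizes with $\sum_t\alpha_t=\infty$. With positive probability, some $K_t$ is not stabilizing.*

We now quantify failure for constant step sizes. Fix any level $\bar J>J(K_0)$, and let
$$\mathcal K=\{K:J(K)\le\bar J\},\qquad \tau=\min\{t:K_t\notin\mathcal K\}.$$
Every bounded, uniformly stabilizing set of gains lies in such a set $\mathcal K$. We take the radii large enough to contain the true critics:
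$$\max\{|\eta_0|,\bar J+1\}\le U<\infty,\qquad \max\Big\{\|\Omega_0\|,\ 8\|\Sigma\|,\ 2+\max_{K\in\mathcal K}\|\Omega_K\|\Big\}\le\bar\omega\le\infty .$$
The constants $c,C,\kappa>0$ below depend on the LQR instance, $\sigma$, $\bar J$, $U$ and the initial condition. They do not depend on $\alpha,\beta,\bar\omega,\epsilon$ or $T$. Define
$$m=\frac{\beta\sqrt\epsilon}{\alpha},\qquad H(\epsilon)=\frac1{\sqrt\beta}\Big(\log(1+\sqrt m)+\frac m{\bar\omega}\Big),\qquad I(\epsilon)=\min\Big\{\frac\epsilon\alpha,\ H(\epsilon)\Big\}.$$

**Theorem 3.** *Suppose that $\alpha\le\kappa\beta$, $\beta\le\kappa$ and $1/(\kappa\alpha)\le T\le e^{\kappa/\sqrt\beta}$. Then*
$$e^{-CH(1)}\le\mathbb P(\tau\le T)\le e^{-cH(1)},\qquad H(1)\asymp\frac{\log(\beta/\alpha)}{\sqrt\beta}+\frac{\sqrt\beta}{\alpha\bar\omega}.$$
*If $\bar\omega=\infty$, a non-stabilizing gain appears by time $T$ with probability at least $\exp(-C\log(1/\alpha)/\sqrt\beta)$.*

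When $\alpha\le\beta^{1+b}$ for a fixed $b>0$, we have $\log(1/\alpha)\asymp\log(\beta/\alpha)$. For the unprojected critic, outright instability then has the same exponent as leaving $\mathcal K$.

**Theorem 4.** *Suppose that*
$$\alpha\le\kappa\beta,\qquad \beta\le\kappa\epsilon,\qquad \epsilon\le\kappa,\qquad \frac{\log(1/\epsilon)}{\kappa\alpha}\le T\le e^{\kappa/\sqrt\beta}.\tag{1}$$
*Then*
$$e^{-CI(\epsilon)}\ \le\ \mathbb P\big(J(K_T)-J(K^*)>\epsilon\big)\ \le\ e^{-cI(\epsilon)}.$$
*The upper bound remains valid if $\tau\le T$ is also counted as failure.*

**Corollary 5.** *Let $\epsilon$ be sufficiently small and $1\le\log(1/p)\le e^{c/\sqrt\epsilon}$. Let $T^*$ be the least $T$, over all choices satisfying (1), for which the failure probability is at most $p$.*

*(a) For a fixed finite $\bar\omega$,*
$$T^*=\Theta\Big(\frac{\log(1/p)}{\epsilon}\log\frac1\epsilon\Big).$$
*This order is attained with $\beta\asymp\epsilon$ and $\beta/\alpha\asymp\log(1/p)$.*

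*(b) If $\bar\omega=\infty$, or if $\beta/\alpha$ is bounded by a fixed constant that is at least $1/\kappa$, then*
$$T^*=\Theta\Big(\Big(\frac{\log(1/p)}{\epsilon}+\frac{\log^2(1/p)}{\sqrt\epsilon}\Big)\log\frac1\epsilon\Big).$$

The two orders separate when $\log(1/p)\gg\epsilon^{-1/2}$. Part (a) resembles robust mean estimation (Lugosi and Mendelson 2019). The critic averages a block of about $1/\epsilon$ samples, the projection caps the influence of that block, and the actor averages about $\log(1/p)$ blocks.

**Proof Sketch:**

1. *Identify the cost of an outlier.* The TD increment is quartic in Gaussian variables. A sample of size $\beta^{-1/4}$ has probability $\exp(-\Theta(\beta^{-1/2}))$ and can multiply the critic by a constant factor.

2. *Count the outliers needed.* The critic remembers an error for about $1/\beta$ steps. During that time the actor moves by $\alpha/\beta$ times the error. A displacement of $\sqrt\epsilon$ therefore needs accumulated critic error $m$. For $m\ge1$, outliers compound, so about $\log m$ of them suffice without projection. With projection, about $m/\bar\omega$ more are needed.

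3. *Rule out cheaper failures.* We attach one noise variable to each block of about $1/\beta$ steps. We bound its tail sharply and show that these variables control the iterates pathwise.

4. *Construct the failures.* Alternating between two outlier directions enlarges the critic while moving $\operatorname{Tr}(BK_t)$ in a fixed direction. This gives the term $H$. Making the data imitate a nearby system gives the term $\epsilon/\alpha$.

## 5 Examples

Theorem 3 can be evaluated at the step-size exponents proposed in earlier work, held constant over the horizon $T$.

| Step sizes | Radius $\bar\omega$ | Order of $-\log\mathbb P(\tau\le T)$ |
|---|---|---|
| $\alpha=T^{-3/5}$, $\beta=T^{-2/5}$ | Fixed | $T^{2/5}$ |
| $\alpha=T^{-3/5}$, $\beta=T^{-2/5}$ | Infinite | $T^{1/5}\log T$ |
| $\alpha=\kappa T^{-1/2}$, $\beta=T^{-1/2}$ | Either | $T^{1/4}$ |

The two-timescale choice is more reliable than the single-timescale choice when the critic is projected. It is less reliable when the critic is not projected.

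## 6 Conclusion and Discussion

We replaced the stability assumption for single-sample AC on LQR by matching bounds on the failure probability. These bounds quantify what timescale separation and projection contribute.

The results have three limits. We do not track how the constants depend on the instance. The two-sided bounds concern constant step sizes in the stated ranges. For finite $\bar\omega$, we show that outright instability has positive probability, at most $e^{-cH(1)}$ by time $T$, but we do not determine its exponent.

## A Proof of Main Theorems

Put
$$s=\beta^{-1/2},\qquad r=\beta/\alpha,\qquad \chi(u)=\min\{\beta u^4,\sqrt\beta\,u^2\},$$
so that $m=r\sqrt\epsilon$. The constant $\kappa$ is chosen last. Hence $s$, $r$ and $\epsilon/\beta$ may be assumed larger than any constant already fixed. The same holds for $I(\epsilon)$, because $m\ge\sqrt\beta$ gives $H(\epsilon)\ge c\sqrt s$. We absorb constant prefactors into exponents accordingly.

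Let $o_t=(z_t,z'_t)$, and let $w_t$ be the standard Gaussian vector that generates the randomness of step $t$. Under stationary sampling, $x_t$ is $D_{K_t}^{1/2}$ times a block of $w_t$. Put $\bar x_t=x_t$ under trajectory sampling and $\bar x_t=0$ under stationary sampling. Let $\mathcal K'\subset\mathbb K$ be the closed $\Delta_0$-neighborhood of $\mathcal K$, for a small constant $\Delta_0$.

Write $\theta=(\Omega,\eta)$ and $\theta_K=(\Omega_K,J(K))$. The critic update has the form
$$\theta_{t+1}=\Pi\big(\theta_t+\beta(b(o_t)-G(o_t)\theta_t)\big),$$
where the entries of $b$ and $G$ are polynomials of degree at most four. Let $\bar b_K,\bar G_K$ be their stationary means under $K$.

**Lemma 6** (Critic drift). *We have $\bar b_K=\bar G_K\theta_K$. There are $C_\eta\ge1$ and $\lambda>0$ such that, for the inner product with norm $|\theta|^2=\|\Omega\|^2+C_\eta\eta^2$,*
$$\langle\theta,\bar G_K\theta\rangle\ge\lambda|\theta|^2\qquad\text{for all }\theta\text{ and all }K\in\mathcal K.$$

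We use this norm from now on. The projection $\Pi$ is nonexpansive in it. For $K\in\mathcal K$, the projection fixes the unit ball around $\theta_K$.

**Lemma 7** (State bounds). *There is $\rho<1$ with the following properties. Let*
$$\bar w_t=\rho^t|\bar x_0|+\sum_{i\le t}\rho^{t-i}|w_i|.$$
*Let $\hat o_t$ be the observations produced by the same noise when the gain is frozen at $K_0$ and $\bar x_0$ is replaced by zero. If $K_0,\dots,K_t\in\mathcal K'$ and consecutive gains differ by at most $\Delta_0$, then*
$$|o_t|+|\hat o_t|\le C\bar w_t,\qquad |o_t-\hat o_t|\le C\Big(\rho^t|\bar x_0|+\bar w_t\max_{i\le t}\|K_i-K_0\|\Big).$$
*Moreover, for $\psi(u)=\chi(u)$, $u^4$ or $u^6$,*
$$\sum_{t<n}\psi(\bar w_t)\le C\Big(\psi(|\bar x_0|)+\sum_{t<n}\psi(|w_t|)\Big).$$

### A.1 Upper Bounds

Let $h>0$ be small. A *block* consists of $n$ consecutive steps with $h\le\beta n\le3h$. When discussing one block, we number its steps from zero and call its initial gain $K\in\mathcal K$.

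Let $f(o,w)$ list $|w|^4$ and all monomials in $o$ of degree at most four. Let $\bar f_K$ be its stationary mean. Define
$$F=\beta\max_{t\le n}\Big|\sum_{i<t}\big(f(\hat o_i,w_i)-\bar f_K\big)\Big|,\qquad N=\sum_{i<n}\chi(|w_i|),$$
$$v=\begin{cases}\sqrt\beta+F,&F\le1,\\ 1+N,&F>1.\end{cases}$$

**Proposition 8** (Noise of a block). *Conditionally on the past at the start of the block,*
$$\mathbb P(v>u)\le\begin{cases}C\exp\big(-c\min\{s^2u^2,\ s\sqrt u\}\big),&0<u\le1,\\ C\exp(-csu),&u\ge1.\end{cases}$$

For the next statement, put
$$y=\theta_0-\theta_K,\qquad y^+=\theta_n-\theta_{K_n},\qquad g=g(K),$$
$$V=v+\chi(|\bar x_0|),\qquad M=\min\{\bar\omega,\ (1+|y|)e^{C_1V}\},$$
where $C_1$ is a suitable constant. Fix a threshold $v_0\le h^2$. Call the block *calm* if $V\le v_0$ and *rough* otherwise. Set $\Phi=V$ for a calm block and $\Phi=M$ for a rough one.

**Proposition 9** (One block). *If $M\le r$, the gains stay within $\Delta_0/2$ of $K$ during the block, and for $t\le n$,*
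$$1+|y^+|\le CM,\qquad \chi(|\bar x_n|)\le C\rho^{2n}\chi(|\bar x_0|)+Cv,\tag{2}$$
$$|y^+|\le(1-\lambda h/4)|y|+C(\Phi+g/r),\tag{3}$$
$$g(K_t)\le(1-\mu\alpha)^tg+\frac Cr\big(|y|+\Phi+g/r\big).\tag{4}$$
*In a calm block, also $\sum_{t<n}|o_t|^4\le Cn$ and*
$$|\theta_t-\theta_0|+\|K_t-K\|\le C\big(h|y|+V+g/r\big).\tag{5}$$
*The positive constants $C,C_1,\mu$ do not depend on $h$ or $v_0$.*

Now fix $h$, and define
$$W_t=g(K_t)+\frac{C_2}r|\theta_t-\theta_{K_t}|.$$
Take $C_2\ge1$ so large that the contraction in (3) absorbs the term $C|y|/r$ in (4) twice over. For large $r$, the contraction in (4) absorbs the terms of order $g/r^2$. Thus, for a constant $c_1>0$,
$$W_n\le\Big(1-\frac{c_1}r\Big)W_0+\frac Cr\Phi,\qquad \max_{t\le n}g(K_t)\le W_0+\frac Cr(1+\Phi).\tag{6}$$

**Theorem 10.** *Let $\alpha\le\kappa\beta$, $\beta\le\kappa\epsilon$, $\epsilon\le1$ and $1/\alpha\le T\le e^{\kappa s}$. Then $\mathbb P(\tau\le T)\le e^{-cH(1)}$. With probability at least $1-e^{-cI(\epsilon)}$,*
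$$\tau>T\qquad\text{and}\qquad W_T\le e^{-c\alpha T}W_0+\tfrac12\sqrt\epsilon.\tag{7}$$
*With probability at least $1/2$, (7) holds together with*
$$|\theta_T|+|\bar x_T|\le C,\qquad \sum_{t<T}|x_t|^2\le CT.\tag{8}$$

This contains the upper bounds of Theorems 3 and 4.

*Proof.* Partition $[0,T)$ into blocks $j=0,\dots,\ell-1$, and index the block quantities by $j$. If a block starts outside $\mathcal K$, define $v_j$ using the frozen gain $K_0$. Then Proposition 8 applies to every block. Put $v_{-1}=\sqrt\beta$. For a threshold $v_*>0$ chosen below, let
$$Z=\sum_jv_j\mathbf 1\{v_j>v_*\}.$$
To distinguish it from the noise of block zero, we write $\bar v$ for the calmness threshold in this proof.

**Step 1: large noise is rare.** For $u\ge v_*$, Proposition 8 gives $\mathbb P(v_j>u\mid\text{past})\le Ce^{-csu}$. Integrating this bound, for a small $c_2>0$,
$$\mathbb E\big[\exp(c_2sv_j\mathbf 1\{v_j>v_*\})\mid\text{past}\big]\le1+e^{-c_2s}.$$
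Since $\ell\le e^{\kappa s}$, we get $\mathbb Ee^{c_2sZ}\le e$. Hence, for any fixed $c_3>0$, the event
$$Z\le c_3\big(\log(1+\sqrt m)+m/\bar\omega\big)\tag{9}$$
has probability at least $1-e^{-cH(\epsilon)}$.

**Step 2: on (9), the gains stay in $\mathcal K$.** We argue by induction over blocks. The estimates for a block use Proposition 9 only on earlier blocks until its hypothesis $M_j\le r$ has been checked.

For small $c_3$, (9) gives $v_j\le r\le e^{\kappa s}$. Since $\rho^{2n}\le e^{-cs^2}$, the second bound in (2) yields
$$V_j\le v_j+C_3v_{j-1}\tag{10}$$
for a constant $C_3\ge1$. Choose $v_*=\bar v/(1+C_3)$. Every rough block has $\max\{v_j,v_{j-1}\}>v_*$. Thus both the number of rough blocks and the sum of their $V_j$ are at most $CZ$.

By (3), there is a constant $C_4\ge1$ such that a calm block does not increase $\max\{|y|,C_4\}$. By (2), a rough block multiplies this quantity by at most $e^{CV_j}$. Therefore
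$$M_j\le C_5\min\{\bar\omega,e^{C_5Z}\}.$$

Given $\gamma>0$, we claim that for small enough $c_3$, (9) implies
$$Z\min\{\bar\omega,e^{C_5Z}\}\le\gamma m.\tag{11}$$
If $m/\bar\omega\ge\log(1+\sqrt m)$, then $Z\bar\omega\le2c_3m$. Otherwise $Z\le2c_3\log(1+\sqrt m)$. In that case either $Z=0$, or $Z>v_*$, which forces $m\ge1$ when $2c_3\le v_*$. If also $2c_3C_5\le1$, then
$$Ze^{C_5Z}\le2c_3\sqrt m(1+\sqrt m)\le4c_3m.$$
This proves (11).

If $Z=0$, then $M_j\le C_5$. If $Z>0$, then $M_j\le C_5\gamma m/v_*$. Since $m\le r$, both cases give $M_j\le r$ when $\gamma$ is small. By (11), the rough blocks contribute at most $C\gamma m$ to $\sum_j\Phi_j$. Iterating (6) now gives
$$g(K_t)\le g(K_0)+C/r+C\bar v+C'\gamma,$$
where $C$ does not depend on $\bar v$. Choose $\bar v$, then $\gamma$, then $c_3$, then $\kappa$ small. The right side is then below $(\bar J-J(K^*))^{1/2}$, which closes the induction. Taking $\epsilon=1$ proves the bound on $\mathbb P(\tau\le T)$.

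**Step 3: moderate noise.** Put
$$\pi_j=(1-c_1/r)^{\ell-1-j},\qquad q_j=\pi_j\min\{v_j,1\},\qquad S=\sum_{j=-1}^{\ell-1}q_j.$$
On (9), inequalities (6), (10) and (11) give
$$W_T\le e^{-c\alpha T}W_0+\frac Cr(S+\gamma m).$$
With $\gamma$ small, (7) follows if $S\le\gamma m$. We bound the probability that this fails.

Let $m_1=\min\{m,1\}$. If $m\ge1$, every $q_j$ is at most $m_1$. If $m<1$, put $H_1=\min\{s^2m^2,s\sqrt m\}$. Proposition 8 gives
$$\sum_j\mathbb P(q_j>m_1)\le C\sum_j\exp\big(-cH_1\pi_j^{-1/2}\big)\le Cre^{-cH_1}.$$
Here $H_1\ge\sqrt r$, because $m\ge r\sqrt\beta$. Also $H_1\ge I(\epsilon)/2$. The last expression is therefore at most $e^{-cI(\epsilon)}$.

Next let $\tilde q_j=q_j\mathbf 1\{q_j\le m_1\}$ and $\varsigma_j=\sqrt{\pi_j\beta}$. Since $\sqrt u\ge u/\sqrt{m_1}$ for $u\le m_1$,
$$\mathbb P(\tilde q_j>u\mid\text{past})\le Ce^{-cu^2/\varsigma_j^2}+Ce^{-cu/(\varsigma_j\sqrt{m_1})}.$$
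Integration gives, for $0<q\le c's/\sqrt{m_1}$,
$$\mathbb E[e^{q\tilde q_j}\mid\text{past}]\le\exp\big(Cq\varsigma_j+Cq^2\varsigma_j^2\big).$$
We have $\sum\varsigma_j\le Cr\sqrt\beta$ and $\sum\varsigma_j^2\le Cr\beta$. Consequently,
$$\mathbb P\Big(\sum_j\tilde q_j>\gamma m\Big)\le\exp\Big(-qr\big(\gamma\sqrt\epsilon-C\sqrt\beta-Cq\beta\big)\Big).$$
Take $q$ to be a small multiple of $\min\{\sqrt\epsilon/\beta,\ s/\sqrt{m_1}\}$. Since $\beta\le\kappa\epsilon$, the bound becomes
$$\exp\Big(-c\min\big\{\epsilon/\alpha,\ s\max\{m,\sqrt m\}\big\}\Big)\le e^{-cI(\epsilon)}.$$
This proves (7).

**Step 4: the bounds (8).** By Step 1, $Z=0$ with probability at least $1-e^{1-c_2sv_*}$. On that event every block is calm, so $|\theta_T|\le C$ and $\sum_{t<T}|x_t|^2\le CT$. Lemma 7 applied to the last block gives
$$|\bar x_T|\le C+C\sum_{i<T}\rho^{T-i}|w_i|.$$
By Markov's inequality, the sum is bounded by a constant with probability at least $3/4$. A union bound finishes the proof. ∎

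### A.2 Lower Bounds

Call the run *settled* at time $t$ if $\tau>t$, $W_t\le\sqrt\epsilon$ and $|\theta_t|+|\bar x_t|\le C$. Under (1), Theorem 10 shows that this has probability at least $1/2$ at each fixed $t\in[T/2,T]$. Each construction below takes at most $C/\alpha\le T/2$ steps. For Theorem 4 we start it from a settled state and time it to end at $T$.

Choose a unit vector $e_u$ with $Be_u\ne0$, and let $e_x=Be_u/|Be_u|$. Fix $\vartheta\in(0,1/4]$ with $\vartheta\|K\|\le1/2$ on $\mathcal K'$. Define
$$a_\pm=\frac{(\pm e_x,\ \vartheta e_u)}{\sqrt{1+\vartheta^2}},\qquad \Psi_\pm=\pm a_\pm a_\pm^\top.$$
Then $(a_+^\top a_-)^2\ge3/4$. For both signs and all $K\in\mathcal K'$,
$$\operatorname{Tr}\big(B(\Psi_\pm^{21}-\Psi_\pm^{22}K)\big)=\frac{\vartheta|Be_u|\mp\vartheta^2e_u^\top KBe_u}{1+\vartheta^2}\ge\frac{\vartheta|Be_u|}4.\tag{12}$$
So a critic close to a positive multiple of either $\Psi_+$ or $\Psi_-$ makes $\operatorname{Tr}(BK_t)$ increase.

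**Proposition 11** (One outlier). *Suppose that $K_t\in\mathcal K$, that $|\bar x_t|$ is bounded by a constant, and that $\alpha(1+\|\Omega_t\|)$ is below a small constant. Let $a$ be a unit vector, let $a'=(0,a'_u)$ be bounded, and let $1\le L\le\beta^{-1/3}$. These may depend on the past. Put*
$$\varphi=a^\top(\Sigma-\Omega_t)a+a'^\top\Omega_ta'.$$
*With conditional probability at least $e^{-CL^2}$,*
$$\Omega_{t+2}=\Pi_{\bar\omega}\big(\Omega_t+\beta L^4(\varphi\,aa^\top+\Xi)\big),\qquad \|\Xi\|\le C(1+\|\Omega_t\|)/L,$$
*and $\|\Omega_{t+1}\|\le C(1+\|\Omega_t\|)$, $|\eta_{t+2}-\eta_t|\le C\beta L^2$ and $|\bar x_{t+2}|\le1$.*

**Proof of the lower bound in Theorem 4.** Parts (i) and (ii) give $e^{-CH(\epsilon)}$, for $m\le m_0$ and $m>m_0$ respectively, where $m_0$ is a small constant. Part (iii) gives $e^{-C\epsilon/\alpha}$. In each part, $\Lambda$ is a large constant.

**(i) One small outlier.** Let $m\le m_0$. A settled state has $|\theta_t-\theta_{K_t}|\le m$ and $\|\Omega_t-\Omega_{K^*}\|\le Cm$. Take $a=a_+$. Since $\Omega^{22}_{K^*}\succ0$, a fixed multiple $a'$ of $(0,e_u)$ makes $1\le\varphi\le C$ when $m_0$ is small.

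Apply Proposition 11 with $\beta L^4=\Lambda m$. The event has probability at least $\exp(-Cs\sqrt{\Lambda m})$, and $L^4\ge s$ is large. If $\Lambda m_0$ is small, the projection is inactive. The new gain $K$ and critic error $y$ satisfy
$$g(K)\le C\sqrt\epsilon,\qquad y=(\Lambda m\varphi\Psi_+,\,0)+\mathcal O(m).$$

Follow this with one block, now using a possibly smaller $h$ and the calmness threshold $h^2$. With probability at least $1/2$ we have $V\le C\sqrt\beta$, so the block is calm. By (5), throughout the block,
$$\Omega_t=\Omega_K+\Lambda m\varphi\Psi_++\mathcal O((1+h\Lambda)m),\qquad \|K_t-K\|=\mathcal O((1+h\Lambda)m).$$
Use (12) and $\|E_K\|\le Cm$. For small $h$ and large $\Lambda$, each step increases $\operatorname{Tr}(BK_t)$ by at least $c\alpha\Lambda m$. Hence
$$\operatorname{Tr}\big(B(K_T-K^*)\big)\ge(ch\Lambda-C)\sqrt\epsilon.$$
Choose $h$, then $\Lambda$, then $m_0$. Lemma 1 gives $g(K_T)>\sqrt\epsilon$. The probability is at least $e^{-CH(\epsilon)}$, since $s\sqrt m\asymp H(\epsilon)$ in this range.

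**(ii) A sequence of outliers.** Let $m>m_0$. By (12), we can choose $\iota\in(0,1/8]$ such that, for $K_t\in\mathcal K'$,
$$\|\Omega_{t+1}-\varrho\Psi_\pm\|\le\iota\varrho\quad\Longrightarrow\quad\operatorname{Tr}\big(B(K_{t+1}-K_t)\big)\ge c\alpha\varrho.\tag{13}$$
Let $\varrho_0\ge\max\{1,8\|\Sigma\|\}$ be a constant bounding the norm of the starting critic. For a large constant $\Gamma$, define
$$\varrho_{j+1}=\min\{\bar\omega,\Gamma\varrho_j\}.$$

Suppose that $\|\Omega_t\|\le2\varrho_j$ and $|\varphi|\asymp\varrho_j$. Apply Proposition 11 with $L$ determined by $\beta L^4|\varphi|=\Gamma\varrho_j$. Because the projection is radial,
$$\Omega_{t+2}=\varrho_{j+1}\big(\operatorname{sign}(\varphi)\,aa^\top+\mathcal O(1/\Gamma+1/L)\big).\tag{14}$$
Fix $\Gamma$ so that the error term has norm at most $\iota/2$ for small $\beta$. Since $L^2\asymp s$, the event has probability at least $e^{-Cs}$.

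*The first outlier.* Let $a$ range over unit vectors within $\iota/4$ of $a_+$, and let $a'\in\{0,(0,e_u)\}$. The coefficient $\varphi$ cannot vanish for all these choices. Otherwise $\Omega_t=\Sigma$ and $e_u^\top Re_u=0$. By compactness, some choice has $|\varphi|\ge c$, uniformly over $\|\Omega_t\|\le\varrho_0$. By (14), we reach, with $j=1$,
$$\|\Omega-\varsigma\varrho_j\tilde a\tilde a^\top\|\le\iota\varrho_j\qquad\text{for some }\varsigma\in\{+,-\},\ \tilde a\in\{a_+,a_-\}.\tag{15}$$

*Later rounds.* Assume (15), and take $a=a_{-\varsigma}$ and $a'=0$. Then $\varphi$ has sign $-\varsigma$, and
$$2\varrho_j\ge|\varphi|\ge\varrho_j\big(\tfrac34-\tfrac18-\tfrac18\big)=\tfrac12\varrho_j.$$
By (14), the new critic is within $\iota\varrho_{j+1}/2$ of $\varrho_{j+1}\Psi_{-\varsigma}$.

Follow the outlier with $n=\lceil h/\beta\rceil$ ordinary steps. With probability at least $1/2$, their noise satisfies
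$$\sum_{i<n}|w_i|^4\le Cn,\qquad \sum_{i<n}\rho^{n-i}|w_i|\le C.$$
We will have $\varrho_j\le Cm\le Cr$ throughout, so consecutive gains differ by $\mathcal O(\beta)$. While the gains remain in $\mathcal K$, Lemma 7 gives $\beta\sum(1+|o_t|^4)\le Ch$ and a bounded final $\bar x$. Also
$$\|\Omega_{t+1}-\Omega_t\|\le C\beta(1+|o_t|^4)(1+\|\Omega_t\|).$$
For small $h$, the critic therefore moves by at most $\iota\varrho_{j+1}/2$ during these steps. So (13) applies at each of them, and (15) holds with $j+1$ at the end.

This round increases $\operatorname{Tr}(BK)$ by at least $c\varrho_{j+1}/r$ and moves $K$ by at most $C\varrho_{j+1}/r$. The two outlier steps contribute only $\mathcal O(\alpha\varrho_{j+1})$, which is absorbed in both estimates.

*Stopping.* Stop at the least $\ell$ with $\sum_{j=2}^\ell\varrho_j\ge\Lambda m$. Since $m>m_0$,
$$\sum_{j\le\ell}\varrho_j\le Cm,\qquad \ell\le C\big(\log(1+\sqrt m)+m/\bar\omega\big).$$
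The construction lasts at most $Cm/\beta\le C/\alpha$ steps. Its probability is at least $e^{-Cs\ell}\ge e^{-CH(\epsilon)}$. The gains stay within $C\sqrt\epsilon$ of $K^*$, hence in $\mathcal K$. At the end,
$$\operatorname{Tr}\big(B(K_T-K^*)\big)\ge(c\Lambda-C')\sqrt\epsilon,$$
with $c,C'$ independent of $\Lambda$. A large $\Lambda$ gives $g(K_T)>\sqrt\epsilon$.

**(iii) Imitating another system.** We first show that $K^*$ has a nonzero derivative with respect to $A$. Write $P=P_{K^*}$ and $A_*=A-BK^*$. Differentiating the optimality equations in a direction $\dot A$ gives
$$(R+B^\top PB)\dot K^*=B^\top(\dot PA_*+P\dot A),$$
$$\dot P=A_*^\top\dot PA_*+\dot A^\top PA_*+A_*^\top P\dot A.$$
If $\dot PA_*+P\dot A=0$, then $\dot P=-A_*^\top\dot PA_*$. Stability of $A_*$ forces $\dot P=0$, and then $\dot A=0$. Thus $\dot A\mapsto\dot PA_*+P\dot A$ is a bijection of the $d\times d$ matrices. Since $B\ne0$, some direction has $\dot K^*\ne0$.

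Let $\tilde A=A+\Lambda\sqrt\epsilon\,\dot A$, and mark quantities of this system with a tilde. For large $\Lambda$ and small $\epsilon$, Lemma 1 shows that $\tilde g(K)\le\sqrt\epsilon$ implies $g(K)>\sqrt\epsilon$.

Apply Theorem 10 to $\tilde A$, starting from the settled state, with level $(J(K^*)+\bar J)/2$. For $\tilde A$ near $A$, this sublevel set lies in $\mathcal K$. The constants can be taken uniform in $\tilde A$, since they come from bounds on quantities that are jointly continuous in $(A,K)$ on a compact set. The starting state has $\tilde W\le C\sqrt\epsilon$. Thus, over $T_1=\lceil C/\alpha\rceil$ steps, the following event $\mathcal E$ has probability at least $1/2$ under $\tilde A$:

- all gains lie in $\mathcal K$;
- $\sum|x_t|^2\le CT_1$;
- $\tilde g(K_T)\le\sqrt\epsilon$.

Let $\mathbb Q$ be the law that uses $\tilde A$ while the gains remain in $\mathcal K$ and, under trajectory sampling, while the running sum of $|x_t|^2$ is at most $CT_1$. Afterwards it uses $A$. Then $\mathbb Q(\mathcal E)\ge1/2$.

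Each perturbed step has conditional relative entropy at most $C\epsilon$ under stationary sampling, and at most $C\epsilon|x_t|^2$ under trajectory sampling. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\epsilon/\alpha$. Data processing gives
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2,$$
so $\mathbb P(\mathcal E)\ge e^{-C\epsilon/\alpha}$. ∎

**Proof of the lower bounds in Theorem 3.** The rounds in (ii) need only a gain in $\mathcal K$, a bounded critic and a bounded $\bar x$ at the start. Run them from time zero with $m=r$, stopping early if the gain leaves $\mathcal K$. If all rounds were completed inside $\mathcal K$, then $\operatorname{Tr}(BK)$ would increase by at least $c\Lambda$. For large $\Lambda$ this exceeds its range on $\mathcal K$. Hence $\mathbb P(\tau\le T)\ge e^{-CH(1)}$.

Now let $\bar\omega=\infty$. Omit the ordinary steps, and apply outliers until $\alpha\varrho_j\in[c_0/\Gamma,c_0]$, where $c_0$ is a small constant. This takes $\mathcal O(\log(1/\alpha))$ outliers. The gain has moved by at most $Cc_0$, so it is still in $\mathcal K$.

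Apply one more outlier, with a much larger constant $\Gamma'$ in place of $\Gamma$. By (13), $\operatorname{Tr}(BK)$ jumps by at least $cc_0\Gamma'/\Gamma$. For large $\Gamma'$ this gives $|\operatorname{Tr}(A-BK)|>d$, so $K\notin\mathbb K$. Each outlier has conditional probability at least $e^{-Cs}$, which proves the claim. ∎

**Proof of Corollary 5.** By Theorem 4, failure probability at most $p$ requires $I(\epsilon)\ge c\log(1/p)$. It is guaranteed by $I(\epsilon)\ge C\log(1/p)$. The least horizon allowed by (1) is of order $\alpha^{-1}\log(1/\epsilon)$. In both cases, $I\le\epsilon/\alpha$ forces $\alpha^{-1}\ge c\epsilon^{-1}\log(1/p)$.

For (a), take $\beta=\kappa\epsilon$. Then $H(\epsilon)\ge\sqrt\kappa\,\epsilon/(\alpha\bar\omega)$, so $\alpha\asymp\epsilon/\log(1/p)$ suffices.

For (b), either restriction gives $H(\epsilon)\le Cs\sqrt m=C\epsilon^{1/4}\alpha^{-1/2}$. This forces $\alpha^{-1}\ge c\epsilon^{-1/2}\log^2(1/p)$. When $r=1/\kappa$, we have $H(\epsilon)\asymp\epsilon^{1/4}\alpha^{-1/2}$, so the two necessary conditions also suffice up to constants.

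The assumed bound on $\log(1/p)$ ensures $T\le e^{\kappa s}$ for these choices. ∎

## B Proof of Propositions

**Proof of Proposition 2.** Suppose that all gains are stabilizing almost surely. Then any finite list of observations has a positive density. Under trajectory sampling this is subject to the given $x_0$ and the constraint $x_{t+1}=x'_t$. The update formulas are continuous in the observations. It therefore suffices to exhibit one finite list for which they give $|\operatorname{Tr}(A-BK_t)|>d$.

Take $x'_0=0$ and $z_1=0$. Then $\Omega_2$ and $K_2$ do not depend on $z'_1$. With $e_x,e_u$ as in Section A.2, let
$$a=(e_x,\vartheta e_u)/\sqrt{1+\vartheta^2},\qquad \varphi=a^\top(\Sigma-\Omega_2)a+a'^\top\Omega_2a'.$$
There are arbitrarily small $\vartheta>0$ for which some $a'\in\{0,(0,e_u)\}$ gives $\varphi\ne0$. Indeed, if the first term vanishes for all small $\vartheta$, then $e_u^\top\Omega_2^{22}e_u=e_u^\top Re_u>0$.

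Take $z_2=La$ and $z_2'=La'$, choosing $x'_1$ to match. Set all later observations to zero, which freezes the critic.

If $\bar\omega=\infty$, then $|\operatorname{Tr}(BK_3)|\to\infty$ as $L\to\infty$, by the computation in (12).

If $\bar\omega<\infty$, then $\Omega_3\to\pm\bar\omega aa^\top$. For this limiting critic, $k_t=e_u^\top K_te_x$ satisfies
$$k_{t+1}-k_t=\pm\frac{\alpha_t\bar\omega\vartheta}{1+\vartheta^2}(1-\vartheta k_t),\qquad \operatorname{Tr}\big(B(K_t-K_2)\big)=|Be_u|(k_t-k_2).$$
While $|k_t|\le1/(2\vartheta)$, the increments have a fixed sign and size at least $c\alpha_t$. Hence $|k_t|>1/(2\vartheta)$ at some finite time. For small $\vartheta$, this gives $|\operatorname{Tr}(A-BK_t)|>d$. By continuity, the same holds for large finite $L$. ∎

**Proof of Proposition 8.** We use the Maurey–Pisier inequality (Pisier 1986). For a locally Lipschitz function $Y$ of a standard Gaussian vector and $q\ge2$,
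$$\|Y-\mathbb EY\|_{L^q}\le C\sqrt q\,\big\|\,|\nabla Y|\,\big\|_{L^q},\tag{16}$$
with an absolute constant $C$.

By Lemma 7, the linear map $(w_i)\mapsto(\hat o_i)$ is bounded on $\ell^2$, uniformly in $n$ and $K$. Hence, almost everywhere,
$$|\nabla F|\le C\beta\Big(\sum_{i<n}(1+|\hat o_i|+|w_i|)^6\Big)^{1/2}\le C\beta(\sqrt n+Y^3),$$
where $Y=(\sum_{i<n}|w_i|^6)^{1/6}$. The function $Y$ is 1-Lipschitz, so $\|Y\|_{L^{3q}}\le C(n^{1/6}+\sqrt q)$. Since $n\le3/\beta$, (16) gives
$$\|F-\mathbb EF\|_{L^q}\le C(\sqrt{\beta q}+\beta q^2).$$

We next bound $\mathbb EF$. By (16), the centered sum of $f(\hat o_i,w_i)$ over an interval of length $l$ has $L^4$ norm at most $C\sqrt l$. The expected maximum over dyadic intervals of length $l$ is therefore at most $C(n/l)^{1/4}\sqrt l$. Every initial segment uses at most one dyadic interval of each length. Summing over $l$ bounds the expected maximal centered sum by $C\sqrt n$.

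The covariance of $\hat o_i$ converges geometrically to its stationary value, so $\sum_i|\mathbb Ef(\hat o_i,w_i)-\bar f_K|\le C$. Thus $\mathbb EF\le C\sqrt\beta$. Markov's inequality, optimized over $q$, yields
$$\mathbb P(F>u)\le C\exp\big(-c\min\{s^2u^2,s\sqrt u\}\big).$$
This proves the claim for $u\le1$. It also gives $\mathbb P(v>1)\le Ce^{-cs}$.

Finally, $s\chi(u)=\min\{u^4/s,u^2\}$, so
$$\mathbb Ee^{s\chi(|w|)/4}\le1+\frac1{4s}\mathbb E\big[|w|^4e^{|w|^2/4}\big]\le1+\frac Cs.$$
As $n\le3s^2$, we get $\mathbb Ee^{sN/4}\le e^{Cs}$. For $u\ge2$, the event $v>u$ implies $N>u/2$. This proves the claim for $u$ above a large constant. The bound on $\mathbb P(v>1)$ covers the remaining $u\ge1$. ∎

**Proof of Proposition 9.** Put
$$y_t=\theta_t-\theta_K,\qquad Y=\max_{t\le n}|y_t|,\qquad \Delta=\max_{t\le n}\|K_t-K\|.$$

*Bounds for any block.* Lemma 7 applies as long as the gains are within $\Delta_0/2$ of $K$. We have
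$$1+|y_{t+1}|\le\big(1+C\beta(1+|o_t|^4)\big)(1+|y_t|)\le e^{C(\beta+\chi(|o_t|))}(1+|y_t|).$$
Also $N\le C+v$ and $|y_{t+1}|\le C\bar\omega$. For a suitable $C_1$, it follows that $1+|y_{t+1}|\le CM$. Therefore
$$\|K_{t+1}-K\|\le C\alpha nM\le Ch\le\Delta_0/2.$$
By induction, $1+Y\le CM$ and $\Delta\le Ch$. Since $|y^+|\le|y_n|+C\Delta$, the first bound in (2) follows.

For the second bound, use $|\bar x_n|\le C(\rho^n|\bar x_0|+\max_i|w_i|)$. If $F\le1$, then $\beta\max_i|w_i|^4\le2F+C\beta\le Cv$. If $F>1$, then $\chi(\max_i|w_i|)\le N\le v$.

The actor direction equals $E_K+\mathcal O(Y+\Delta)$. Summing over the block and using that $r$ is large gives
$$\Delta\le Ch(g+Y)/r.\tag{17}$$
The direction also equals $E_{K_t}+\mathcal O(Y+\Delta)$. Taylor's formula, Lemma 1 and $D_{K_t}\succeq D_0$ give
$$g(K_{t+1})^2\le(1-2\mu\alpha)g(K_t)^2+C\alpha g(K_t)(Y+\Delta)+C\alpha^2(Y+\Delta)^2.$$
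Thus $g(K_{t+1})\le(1-\mu\alpha)g(K_t)+C\alpha(Y+\Delta)$. With (17),
$$g(K_t)\le(1-\mu\alpha)^tg+\frac Cr(Y+g/r).\tag{18}$$
For a rough block, $Y\le C\Phi$ and $|y^+|\le C\Phi$. This proves (3) and (4) in that case.

*Averaging in a calm block.* Now $F\le V\le h^2$. Hence
$$\beta\sum_{i<n}|w_i|^4\le Ch,\qquad \beta\max_i|w_i|^4+\beta|\bar x_0|^4\le CV.$$
Lemma 7 gives $\beta\sum(1+\bar w_t)^4\le Ch$, and so $\sum|o_t|^4\le Cn$. It also gives
$$\beta\sum_{t<n}|f(o_t,w_t)-f(\hat o_t,w_t)|\le C\beta\sum_{t<n}(1+\bar w_t)^3\big(\rho^t|\bar x_0|+\Delta\bar w_t\big)\le C(V+h\Delta).$$

Let $G_t=G(o_t)$ and $b_t=b(o_t)-G_t\theta_K$. By Lemma 6 and the last display,
$$\nu:=\max_{t\le n}\Big|\beta\sum_{i<t}b_i\Big|+\Big\|\beta\sum_{i<n}(G_i-\bar G_K)\Big\|\le C(V+h\Delta)\le Ch^2.$$
Moreover, $\beta\sum_i(|b_i|+\|G_i\|)\le Ch$. We claim that
$$|y_t-y|\le C(h|y|+\nu),\qquad |y_n|\le(1-\lambda h/2)|y|+C\nu.\tag{19}$$

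Suppose first that $|y|\le1/4$. Until the projection acts,
$$y_t=y+\beta\sum_{i<t}(b_i-G_iy_i).$$
By induction, the right side has norm at most $2(|y|+\nu)\le1$. So the projection never acts, and the first bound in (19) follows. Substituting that bound into the sum gives
$$y_n=(I-\beta n\bar G_K)y+\mathcal O(\nu+h^2|y|).$$
Lemma 6 now gives the second bound for small $h$.

Suppose next that $|y|>1/4$. Nonexpansiveness gives $|y_{t+1}-y_t|\le\beta|b_t-G_ty_t|$. Grönwall's inequality then yields $|y_t-y|\le Ch|y|$. Using nonexpansiveness again,
$$\begin{aligned}
|y_n|^2&\le|y|^2+2\beta\sum_{t<n}\langle y_t,b_t-G_ty_t\rangle+\beta^2\sum_{t<n}|b_t-G_ty_t|^2\\
&\le|y|^2-2\beta n\langle y,\bar G_Ky\rangle+C(\nu+h^2)|y|^2\\
&\le(1-\lambda h)|y|^2.
\end{aligned}$$
This proves (19) in both cases.

Combining (17), (19) and the bound on $\nu$ gives
$$Y\le C(|y|+V+g/r),\qquad \Delta\le Ch(g+|y|+V)/r.$$
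Insert these into (18), (19) and $|y^+|\le|y_n|+C\Delta$. For large $r$, we obtain (3), (4) and (5). ∎

**Proof of Proposition 11.** In step $t$, require $|z_t|\le C$ and $|z'_t|\le CL$. Under trajectory sampling, also require $x'_t$ to lie within $1/2$ of the state block of $La$. Then
$$\|\Omega_{t+1}-\Omega_t\|\le C\beta L^2(1+\|\Omega_t\|),$$
and $K_{t+1}\in\mathcal K'$. In step $t+1$, require $|z_{t+1}-La|\le1$ and $|z'_{t+1}-La'|\le1$.

These requirements are met if each of at most eight successive vectors lies in a suitable ball of radius $1/2$. Each vector is conditionally Gaussian, with covariance between $cI$ and $CI$. Its mean and the center of its ball have norm $\mathcal O(L)$. The probability is therefore at least $e^{-CL^2}$.

On this event, since $\beta L^2\le1/L$,
$$\delta_{t+1}=L^2\varphi+\mathcal O\big(L(1+\|\Omega_t\|)\big),\qquad z_{t+1}z_{t+1}^\top=L^2aa^\top+\mathcal O(L).$$
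Substitution into the updates gives the claims about $\Omega$ and $\eta$. The state block of $a'$ is zero, so $|\bar x_{t+2}|\le1$. ∎

## C Proof of Auxiliary Lemmas

**Proof of Lemma 6.** The identity $\bar b_K=\bar G_K\theta_K$ follows from the Bellman equation and Lemma 1. For positivity we use the standard TD argument (Tsitsiklis and Van Roy 1999). In stationarity $z$ and $z'$ have the same law, so
$$\langle\theta,\bar G_K\theta\rangle=\tfrac12\mathbb E\big(z^\top\Omega z-z'^\top\Omega z'\big)^2+\eta\,\mathbb E[z^\top\Omega z]+C_\eta\eta^2.$$
The pair $(z,z')$ has a positive density. The first term therefore vanishes only if $\Omega=0$. By compactness it is at least $c\|\Omega\|^2$ on $\mathcal K$. Young's inequality and a large $C_\eta$ absorb the middle term. ∎

**Proof of Lemma 7.** Under stationary sampling, $o_t$ is a linear function of $w_t$ whose coefficients are bounded and Lipschitz in $K_t$. This gives the first two bounds.

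Under trajectory sampling, the equation for $P_K$ gives $A_K^\top P_KA_K\preceq\rho_0^2P_K$ on $\mathcal K'$, for some $\rho_0\in(0,1)$. Choose $\rho_0<\rho_1<\rho<1$. Changing the gain by at most $\Delta_0$ changes the norm $(x^\top P_Kx)^{1/2}$ by a factor of at most $1+C\Delta_0$. After decreasing $\Delta_0$, this factor is at most $\rho_1/\rho_0$. Products of $j$ consecutive closed-loop matrices therefore have norm at most $C\rho_1^j$. This proves the first bound, even with $\rho_1$ in place of $\rho$.

The difference from the frozen trajectory satisfies
$$x_{t+1}-\hat x_{t+1}=A_{K_0}(x_t-\hat x_t)-B(K_t-K_0)x_t.$$
Solving this recursion and using $(j+1)\rho_1^j\le C\rho^j$ proves the second bound for the states. The bound for the actions follows from their definitions.

Finally,
$$\bar w_t\le C\max\Big\{\rho^{t/2}|\bar x_0|,\ \max_{i\le t}\rho^{(t-i)/2}|w_i|\Big\}.$$
Each listed $\psi$ is increasing and satisfies $\psi(qu)\le\max\{q^2,q^6\}\psi(u)$ for $q\ge0$. Hence
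$$\psi(\bar w_t)\le C\Big(\rho^t\psi(|\bar x_0|)+\sum_{i\le t}\rho^{t-i}\psi(|w_i|)\Big).$$
Summing over $t$ completes the proof. ∎
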